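\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Min}{\mathcal{C}}
\newcommand{\Mnmp}{\mathcal{M}_{n,m,p}}
\renewcommand{\Gamma}{\varGamma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\begin{document}

\title{Short Proofs for Flip Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short induction proof of the theorem of Kauers and Moosbauer that the flip graph
  for matrix multiplication is weakly connected, for every format and every ground field. Like
  the original proof, it admits reductions in which terms vanish or coincide; with one additional
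  lemma, it also works when these are forbidden. We also give a short proof of their theorem on
  replacing two rank-one tensors by two others.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Good matrix multiplication schemes are hard to find. Strassen's scheme~\cite{St} for $2\times2$
matrices was found by hand, but most recent ones come from computer searches. Kauers and
Moosbauer~\cite{KM} proposed to search by walking in a graph, the flip graph, whose vertices are
correct schemes and whose edges are local transformations called flips and reductions. Besides new
schemes, which are the outcome of computations and do not concern us here, their paper contains two
theorems. The main one says that the flip graph is weakly connected~\cite[Thm.~9]{KM}. The other
restricts the ways in which two terms of a scheme can be exchanged for two
others~\cite[Thm.~7]{KM}.

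The known connectivity proofs expand schemes with respect to the standard basis. In~\cite{KM}, a
scheme is a set, so the expansion must not create the same term twice. This is achieved by five
alternating phases of reducing and splitting, which end at the standard algorithm. Chen and
Kauers~\cite{CK} observe that the argument applies to any tensor. Arai, Ichikawa and
Hukushima~\cite{AIH} introduced plus transitions in order to obtain strong connectivity
over~$\Z_2$. Medley, Gokul, Luu and Manolios~\cite{MGLM} pointed out a gap in that argument and
proved, for $n\times n$ matrices with $n\geq2$ over~$\Z_2$, that flips and plus transitions
suffice. Their proof has been formalized~\cite{LMM}, and Koyfman~\cite{Ko} treats tensors of higher
order. In these works on plus transitions, a scheme may contain a term several times. One can then
simply multiply out and cancel equal terms, but the resulting path in general leaves the vertex
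set of the graph in~\cite{KM}.

Our proof does not construct a path to the standard algorithm and uses no coordinates. We cut one
of the three underlying vector spaces into two pieces. A scheme then falls apart into two
decompositions of smaller tensors which cannot interfere with each other, and induction does the
rest. From~\cite{KM} we keep the idea of reducing before splitting, but only one such step has to
be examined. The proof is given in Sect.~\ref{sec:flip-graph}, after the definitions in
Sect.~\ref{sec:schemes}.

Sect.~\ref{sec:flip-graph} also contains a direct proof of the theorem on two terms. The original
proof rests on two lemmas, one of which requires solving a system of eight cubic equations in
twelve unknowns. We only need a $2\times2$ matrix. The idea of contracting with a dual basis is
classical; it is familiar from the uniqueness theory of tensor decompositions, which goes back to
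Jennrich and Harshman~\cite{Ha} and Kruskal~\cite{Kr}. No result of that theory is used.

The formula that defines a reduction in~\cite{KM} can produce a zero term or a repeated term. The
original proof tacitly admits such reductions, and so do we in Sect.~\ref{sec:flip-graph}. In
Sect.~\ref{sec:degenerate}, we show that the graph remains weakly connected if they are forbidden.
This takes an extra lemma, which is longer than the induction itself and has no counterpart
in~\cite{KM}.

\section{Schemes and Reductions}\label{sec:schemes}

Let $K$ be any field and let $U,V,W$ be nonzero vector spaces over~$K$. A \emph{rank-one tensor} is
a nonzero tensor $A\otimes B\otimes\Gamma$ with $A\in U$, $B\in V$, $\Gamma\in W$.

\begin{definition}
  A \emph{decomposition} of $\T\in U\otimes V\otimes W$ is a finite set of rank-one tensors, called
  its \emph{terms}, whose sum is~$\T$. For $n,m,p\in\N$, an \emph{$(n,m,p)$-scheme} is a
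  decomposition of
  \[
    \Mnmp=\sum_{i=1}^n\sum_{j=1}^m\sum_{k=1}^p E_{i,j}\otimes E_{j,k}\otimes E_{k,i}
    \in K^{n\times m}\otimes K^{m\times p}\otimes K^{p\times n},
  \]
  where the $E_{u,v}$ are the matrix units.
\end{definition}

We recall the two transformations of~\cite{KM}. In both, the roles of the three factors may be
permuted. A \emph{flip} rewrites two terms according to
\[
  A\otimes B\otimes\Gamma+A\otimes B'\otimes\Gamma'
  =A\otimes(B+B')\otimes\Gamma+A\otimes B'\otimes(\Gamma'-\Gamma),
\]
provided that the result is a decomposition of the same size. A \emph{reduction} applies to terms
$A\otimes B_i\otimes\Gamma_i$ ($i=0,\dots,k$) with $B_0=\beta_1B_1+\dots+\beta_kB_k$. It deletes
the term with index~$0$ and replaces $\Gamma_i$ by $\Gamma_i+\beta_i\Gamma_0$ in the others.

A new term may turn out to be zero or equal to another term. We then call the reduction
\emph{degenerate}, and otherwise \emph{proper}. After a degenerate reduction, we discard zero terms
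and replace two equal terms by their sum for as long as necessary. In all cases, the result is a
decomposition with fewer terms. The proof of \cite[Thm.~9]{KM} presupposes such a convention when,
in its first step, it reduces a scheme until no reduction applies.

We only need the simplest reductions, those with $k=1$.

\begin{definition}
  A \emph{fiber} is a subspace $A\otimes B\otimes W$, $A\otimes V\otimes\Gamma$ or
  $U\otimes B\otimes\Gamma$ with $A,B,\Gamma\neq0$. Two distinct rank-one tensors are
  \emph{aligned} if they lie in a common fiber. A \emph{merge} is the reduction that replaces two
  aligned terms by their sum, and a \emph{split} is a merge applied backwards. A decomposition is
  \emph{separated} if no two of its terms are aligned.
\end{definition}

Thus a merge of $x,y\in S$ is proper if and only if $x+y\notin S\cup\{0\}$. Note also that two
fibers $A\otimes B\otimes W$ and $A'\otimes B'\otimes W$ are equal if $A\otimes B$ and
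$A'\otimes B'$ are proportional, and meet only in~$0$ otherwise.

\section{The Flip Graph}\label{sec:flip-graph}

A flip exchanges two terms with a common factor for two other terms. The following theorem explains
why the common factor is needed.

\begin{theorem}[{\cite[Thm.~7]{KM}}]\label{thm:two}
  Let $T_i=A_i\otimes B_i\otimes\Gamma_i$ \textup{($i=1,\dots,4$)} be rank-one tensors with
  $T_1+T_2=T_3+T_4$ and $\{T_1,T_2\}\neq\{T_3,T_4\}$. If
  $\dim\langle B_1,B_2\rangle=\dim\langle\Gamma_1,\Gamma_2\rangle=2$, then
  \begin{enumerate}
  \item $\dim\langle A_1,A_2,A_3,A_4\rangle=1$,
  \item $\langle B_1,B_2\rangle=\langle B_3,B_4\rangle$,
  \item $\langle\Gamma_1,\Gamma_2\rangle=\langle\Gamma_3,\Gamma_4\rangle$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Put $P_i=A_i\otimes B_i$. Since $B_1,B_2$ are linearly independent, so are $P_1,P_2$. Applying
  linear forms on $U\otimes V$ dual to $P_1,P_2$ to the equation $T_1+T_2=T_3+T_4$ gives
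  \[
    \Gamma_1=\alpha\Gamma_3+\gamma\Gamma_4,\qquad \Gamma_2=\beta\Gamma_3+\delta\Gamma_4
  \]
  for some $\alpha,\beta,\gamma,\delta\in K$. This proves the third claim, and the second follows
  by symmetry. It also shows that $\Gamma_3,\Gamma_4$ are linearly independent and that
  $\alpha\delta\neq\beta\gamma$. Substituting for $\Gamma_1,\Gamma_2$ and comparing the
  coefficients of $\Gamma_3,\Gamma_4$, we get
  \[
    P_3=\alpha P_1+\beta P_2,\qquad P_4=\gamma P_1+\delta P_2.
  \]
  Suppose that $A_1,A_2$ are linearly independent. Then $\lambda P_1+\mu P_2$ has rank two whenever
  $\lambda\mu\neq0$, so $\alpha\beta=\gamma\delta=0$. Hence either $\beta=\gamma=0$ and
  $(T_3,T_4)=(T_1,T_2)$, or $\alpha=\delta=0$ and $(T_3,T_4)=(T_2,T_1)$. Both are excluded. So
  $A_2\in\langle A_1\rangle$, and then $P_3,P_4\in A_1\otimes V$, which is the first claim.
\end{proof}

We now turn to connectivity.

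\begin{definition}
  The vertices of the \emph{$(n,m,p)$-flip graph} are the orbits of $(n,m,p)$-schemes under the
  symmetry group of~$\Mnmp$. There is an edge from the orbit of $S$ to the orbit of $S'$ whenever
  $S'$ arises from $S$ by a flip or a reduction.
\end{definition}

The symmetry group plays no role in what follows, because a path between two schemes yields a path
between their orbits.

\begin{theorem}\label{thm:connected}
  Let $U,V,W$ be finite-dimensional. Any two decompositions of a tensor $\T\in U\otimes V\otimes W$
  are connected by merges and splits. In particular, for every field $K$ and all $n,m,p\in\N$, the
  $(n,m,p)$-flip graph is weakly connected, that is, connected when the directions of its edges
  are ignored.
\end{theorem}

\begin{proof}
  We use induction on $d=\dim(U\otimes V\otimes W)$. Since merges decrease the number of terms, we
  may assume that both decompositions are separated. If $d=1$, each has at most one term, so they
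  are equal.

  If $d>1$, then one of the three spaces, say~$W$, is a direct sum $W_1\oplus W_2$ of nonzero
  subspaces. Write $\T=\T_1+\T_2$ with $\T_i\in U\otimes V\otimes W_i$. In both decompositions,
  split every term that lies in neither of these two subspaces into its two components. No term is
  created twice: the components of $A\otimes B\otimes\Gamma$ stay in the fiber
  $A\otimes B\otimes W$, and the fibers of different terms meet only in~$0$. We arrive at
  $S_1\cup S_2$ and $S_1'\cup S_2'$, where $S_i$ and $S_i'$ are decompositions of $\T_i$ in
  $U\otimes V\otimes W_i$. By induction, $S_i$ is connected to $S_i'$ within this subspace. As the
  two subspaces meet only in~$0$, these paths lead from $S_1\cup S_2$ via $S_1'\cup S_2$ to
  $S_1'\cup S_2'$.
\end{proof}

This completes the proof of \cite[Thm.~9]{KM}. Note that nothing is required of~$\T$, and that the
pieces $W_1,W_2$ can be chosen freely. We will now make use of this freedom.

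\section{Degenerate Reductions}\label{sec:degenerate}

One could also read \cite{KM} as admitting only proper reductions. Then it is no longer clear that
a separated scheme can be reached. For example, let $K=\Q$ and $n,m,p\geq2$, and add the terms $x$
and $-x$ to the standard algorithm, where all three factors of $x$ are matrices filled with ones.
The only reduction of this scheme is the degenerate merge of $x$ and~$-x$. In order to get rid of
such a pair, we first have to move it next to another term.

In this section, all merges and splits are proper. Any two rank-one tensors are joined by a
\emph{chain} of rank-one tensors in which consecutive members are aligned, because we can change
one factor at a time. The least number of steps in such a chain is their \emph{distance}.

\begin{lemma}\label{lemma:separated}
  Every decomposition of a tensor $\T\neq0$ is connected to a separated one by proper merges and
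  splits.
\end{lemma}

\begin{proof}
  Let $\Min$ consist of the decompositions of least size that can be reached from the given one.
  They admit no proper merge, so for all $S\in\Min$,
  \begin{equation}\label{eq:closed}
    x,y\in S\text{ aligned}\quad\Longrightarrow\quad x+y\in S\cup\{0\}.
  \end{equation}
  We assume that some $S\in\Min$ has two aligned terms and derive a contradiction.

  \smallskip\noindent\emph{Case 1: the characteristic is not two.}
  Call a term $x\in S$ \emph{paired} if $-x\in S$, and \emph{single} otherwise. There is a single
  term because $\T\neq0$. If $s$ is single and $L$ is a fiber containing~$s$, then
  by~\eqref{eq:closed}, adding $s$ maps the finite set $(S\cap L)\setminus\{s\}$ into itself, and
  therefore onto itself. Thus, for all $S\in\Min$,
  \begin{equation}\label{eq:minus}
    y,s\in S\text{ aligned and $s$ single}\quad\Longrightarrow\quad y-s\in S.
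  \end{equation}
  Our $S$ has a paired term, for if its two aligned terms $x,y$ are both single, then $x-y$ and
  $y-x$ belong to~$S$. Now choose $S\in\Min$, a paired $x\in S$ and a single $s\in S$ such that the
  distance $\ell$ between $x$ and $s$ is as small as possible.

  Suppose $\ell=1$. Replacing $x$ by $-x$ if necessary, we may assume $s\neq2x$. Then
  by~\eqref{eq:minus}, $x-s$ and $-x$ are aligned terms of~$S$. Their sum is
  $-s\notin S\cup\{0\}$, contrary to~\eqref{eq:closed}.

  So $\ell\geq2$. Let $u$ be the successor of $x$ in a shortest chain from $x$ to~$s$. It is not a
  multiple of~$x$, or else we could skip it. By the minimality of~$\ell$, neither $u$ nor $-u$ is a
  single term, and $u$ is not a paired term, so $u,-u\notin S$. Also $x-u\notin S$,
  by~\eqref{eq:closed} and $(x-u)+(-x)=-u$. We can therefore split $x$ into $u$ and $x-u$, and then
  merge $x-u$ with~$-x$. This gives $(S\setminus\{x,-x\})\cup\{u,-u\}\in\Min$, in which $s$ is
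  single and has distance $\ell-1$ from the paired term~$u$, a contradiction.

  \smallskip\noindent\emph{Case 2: the characteristic is two.}
  For aligned $x,y$, call $\{x,y,x+y\}$ a \emph{triangle}. Its sum is zero, and any two of its
  elements are aligned and determine the third. Call it \emph{full} if it is contained in~$S$.
  By~\eqref{eq:closed}, every triangle with two elements in $S$ is full, so there is a full
  triangle, say in a fiber $A\otimes B\otimes W$.

  Some full triangle meets one that is not full. Otherwise, following chains, we find that $S$
  contains all rank-one tensors. Then $W$ is finite with at least four elements, so its elements
  sum to zero. As the fibers $A\otimes B\otimes W$ partition the rank-one tensors, this would give
  $\T=0$.

  So let $Z=\{z,x,y\}$ be full, let $Z'=\{z,u,v\}$ with $u,v\notin S$ be a triangle, and put
  $R=S\setminus Z$. Splitting $z$ into $u,v$ and then merging $x,y$ into $z$ shows that
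  $R\cup Z'\in\Min$. We call this a \emph{turn} about~$z$. No $w\in R$ is aligned with $x$, for
  otherwise the triangle $\{x,w,x+w\}$ would have exactly two elements in $R\cup Z'$. The same
  holds for~$y$. Since $\mathrm{GL}(U)\times\mathrm{GL}(V)\times\mathrm{GL}(W)$ acts transitively
  on rank-one tensors, $x$ lies in a second triangle, just as $z$ does. By what we have shown, this
  triangle is not full. So we can also turn about~$x$, and it follows that no element of $R$ is
  aligned with~$z$ either.

  Consequently, every triangle $Y\neq Z$ that meets $Z$ is disjoint from~$R$, and a turn gives
  $R\cup Y\in\Min$. In this decomposition, $Y$ is full and meets the triangle~$Z$, which is no
  longer full. We can thus repeat the argument with $Y$ in place of $Z$ and the same~$R$.
  Following chains, we see that every rank-one tensor lies in a triangle disjoint from~$R$. Hence
  $R=\emptyset$ and $\T=0$, a contradiction.
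\end{proof}

\begin{theorem}\label{thm:proper}
  Let $U,V,W$ be finite-dimensional. Any two decompositions of a nonzero tensor
  $\T\in U\otimes V\otimes W$ are connected by proper merges and splits. In particular, for every
  field $K$ and all $n,m,p\in\N$, the $(n,m,p)$-flip graph is weakly connected even if only proper
  reductions are admitted as edges.
\end{theorem}

\begin{proof}
  We follow the proof of Thm.~\ref{thm:connected}, using Lemma~\ref{lemma:separated} to reach
  separated decompositions. The splits made there are proper. In order to apply the induction
  hypothesis, it remains to arrange that $\T_1,\T_2\neq0$. Choose a linear form on $U\otimes V$ that
  contracts $\T$ to a nonzero vector $w\in W$. As $\dim W\geq2$, we can write $w=w_1+w_2$ with
  $w_1,w_2$ linearly independent and choose $W=W_1\oplus W_2$ with $w_i\in W_i$. Then $\T_i$
  contracts to $w_i\neq0$.
\end{proof}

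The assumption $\T\neq0$ cannot be dropped here, since the empty decomposition of $0$ admits
neither a proper merge nor a proper split.

\section{Open Questions}

Our paths may pass through schemes with many more terms than their endpoints. Some increase is
unavoidable: Kauers and Moosbauer~\cite{KM} report a $(2,2,2)$-scheme with eight terms over $\Z_2$
that is isolated among the schemes with at most eight terms.

\begin{question}
  Is there a constant $c$, independent of the format, such that any two schemes with at most $r$
  terms are joined by an undirected path of schemes with at most $r+c$ terms?
\end{question}

Both cases in the proof of Lemma~\ref{lemma:separated} move a small set with sum zero through the
space of rank-one tensors, but they need different sets and different arguments.

\begin{question}
  Is there a proof of Lemma~\ref{lemma:separated} that does not depend on the characteristic?
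\end{question}

\end{document}
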